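# Phantom Change Points in Penalized Likelihood Localization: A Sharp Trimming Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in distribution can be detected by summing penalized likelihood ratios over all split points, and located by maximizing them. We ask whether the maximum finds the changes that the sum detects. The answer depends on the order $m$ of the penalty and the data dimension $d$. Let $D$ be the effective dimension of the fit and $S_n$ the signal strength. The sum detects the change once $S_n$ is slightly larger than $\sqrt D$. We expand the scan uniformly over all splits and find a deterministic boundary layer at each end of the sample. If $m\ge 2d$, this layer rises above the interior level. It captures the untrimmed estimator unless $S_n$ exceeds a constant multiple of $D$, which we identify. For $S_n=o(D)$, the trimming needed for consistency is asymptotically $BD^2/S_n$, with an explicit constant $B$. If $m\le d$, trimming a constant multiple of $D$ suffices. For univariate data, this separates linear splines from splines of every higher order.

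**Key words and phrases:** Bartlett correction, change point localization, penalized likelihood, smoothing spline, trimming.

## 1 Introduction

Nonparametric change point methods look for a change in distribution without specifying its form; see, for example, Zou et al. [2014] and Madrid Padilla et al. [2023]. Xing, Shang, Miao and Du [to appear], henceforth XSMD, base such a method on the penalized density estimate of Silverman [1982]. They compute a penalized likelihood ratio $PLR^\tau$ at each split $\tau$. Their CPLR test sums these ratios. After a rejection, their Algorithm 2 selects the best split among $\tau=0,\dots,n$. They bound its error for a change of fixed size.

This leaves open what the algorithm returns when the change is small but detectable. The usual analysis replaces a penalized likelihood ratio by a quadratic form [Shang and Cheng, 2013, Xing et al., 2019]. Under the null hypothesis, that form has the same mean at every interior split, which suggests that detection and localization need similar signal strengths. However, the replacement fails for a segment whose length is comparable to the effective dimension $D$.

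We determine the behavior of the scan on such segments and on all others. The contributions are as follows.

1. We obtain an expansion of $PLR^\tau$ that is uniform over $0\le\tau\le n$. Near the ends it is governed by a variational problem for a Poisson process.
2. We compute the tail coefficient $B$ of this boundary layer. It is positive when $m\ge2d$ and negative when $m\le d$.
3. When $B>0$, we find the exact threshold for consistent localization under any trimming $n_0=o(n)$. Over a polynomially wide range of signals, the CPLR test has power tending to one while the untrimmed estimator reports a change at distance of order $D$ from an end. We call this a *phantom change point*.

The coefficient $B$ is a Bartlett correction in the sense of Lawley [1956]. Its closest classical analogue is the inflation of the multinomial likelihood ratio at small expected counts [Koehler and Larntz, 1980]. He et al. [2021] study such corrections in growing dimension. Endpoint effects are known for other scans, such as covariance distances [Barnett and Onnela, 2016]. Signal-to-noise conditions for correct localization appear in Torgovitski [2015] for weighted panel statistics and in Gurdogan and Menz [2026] for a quasi-likelihood criterion. To our knowledge, the boundary layer of the penalized scan, its dependence on spline order, and the trimming threshold are new. The proofs borrow the equivalent kernel of Silverman [1984], the Calderón–Zygmund stopping construction, and the superadditivity method of Dal Maso and Modica [1986].

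Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2 Model and Penalized Likelihood Scan

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. Fix an integer $m>d/2$, let $\mathcal H=H^m(\mathcal X)$, and put
$$J(\eta)=\int|\nabla^m\eta|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int(\partial^\alpha\eta)^2 .$$
For $d=1$, the orders $m=1$ and $m=2$ give the linear and cubic spline penalties. Write
$$\lambda=h^{2m},\qquad D=h^{-d},\qquad \gamma=\frac d{2m}\in(0,1).$$

The observations $X_1,\dots,X_n$ are independent. They have density $p$ up to time $\tau_0=\lfloor n\theta\rfloor$ and density $q$ afterwards, where $\theta\in(0,1)$ is fixed.

**Assumption 1.** The density $p\in C^{2m}(\mathcal X)$ is fixed and positive. Also $q=p+\kappa_nf$, where $f\ne0$ is fixed and bounded, $\int f=0$, and $0\le\kappa_n\to0$.

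**Assumption 2.** $n\lambda^2\to0$ and $D=O(n^{2/3})$.

For every $m>d/2$, Assumption 2 covers both the estimation bandwidth $h\asymp n^{-1/(2m+d)}$ and the testing bandwidth $h\asymp n^{-2/(4m+d)}$. We measure the signal by
$$S_n=\tfrac12n\theta(1-\theta)\sigma_n^2,\qquad \sigma_n^2=\int (q-p)^2/p .$$

For a set $I$ of indices, the penalized negative log-likelihood is
$$\ell_I(\eta)=-\sum_{i\in I}\eta(X_i)+|I|\int e^\eta+|I|\frac\lambda2J(\eta).$$
With the sign chosen to make it nonnegative, the ratio is
$$PLR^\tau=\min_{\mathcal H}\ell_{[1,n]}-\min_{\mathcal H}\ell_{[1,\tau]}-\min_{\mathcal H}\ell_{(\tau,n]} .$$
For a trimming level $n_0\ge0$, define
$$CPLR=\sum_{\tau=n_0}^{n-n_0}PLR^\tau,\qquad \widehat\tau\in\operatorname*{argmax}_{n_0\le\tau\le n-n_0}PLR^\tau .$$
Algorithm 2 of XSMD corresponds to $n_0=0$.

## 3 Main Results

### 3.1 The boundary layer

Let $\mathcal N_t$ be a Poisson process of intensity $t>0$ on $\mathbb R^d$. For an open cube $U$, set
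$$Z_t(U)=\sup_{g\in H_0^m(U)}\Big\{\sum_{y\in\mathcal N_t\cap U}g(y)-t\int_U(e^g-1)-\frac t2\int_U|\nabla^mg|^2\Big\}.$$
Define $\psi(0)=0$ and
$$\psi(t)=\sup_{L\ge1}L^{-d}\,\mathbb EZ_t((0,L)^d),\qquad \Psi(t)=\int_{\mathcal X}p^\gamma\,\psi(tp^{1-\gamma}).$$
Let $G$ be the function on $\mathbb R^d$ with Fourier transform $(1+|\omega|^{2m})^{-1}$, and let $G_2=G*G$. Put
$$\Psi_\infty=\frac{G(0)}2\int p^\gamma,\qquad b=\frac14\int GG_2^2-\frac16\int G^3,\qquad B=b\int p^{2\gamma-1}.$$
Finally, write $\Psi^\circ=\Psi-\Psi_\infty$ and
$$t_\tau=\frac{\min(\tau,n-\tau)}D,\qquad w(x)=\min\Big\{\frac{x(1-\theta)}{\theta(1-x)},\frac{\theta(1-x)}{x(1-\theta)}\Big\}.$$
The function $w$ vanishes at $0$ and $1$, and has its unique maximum $w(\theta)=1$. Throughout, $\iota\in(0,1/2)$ is fixed and arbitrarily small, and $r_n=S_n+D^{1/2+\iota}$.

**Theorem 1.** *Under Assumptions 1 and 2, $\Psi$ is finite and continuous on $[0,\infty)$, and*
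$$\Psi(t)=\Psi_\infty+B/t+o(1/t)\qquad(t\to\infty).\tag{1}$$
*There are constants $\mu_n\sim D\Psi_\infty$, not depending on $q$ or $\theta$, such that uniformly over $0\le\tau\le n$,*
$$PLR^\tau=\mu_n+D\Psi^\circ(t_\tau)+S_nw(\tau/n)+o_P\Big(\frac D{1+t_\tau}+r_n\Big).\tag{2}$$

The true change thus produces a peak of height $S_n$, which competes with the boundary term $D\Psi^\circ$. The sign of $b$ decides whether $\Psi$ approaches its limit from above or below.

**Theorem 2.** *We have $\int G^3>0$ and*
$$\frac{1-4\gamma}{12}<\frac{b}{\int G^3}<\frac{1-2\gamma}{12}.$$
*Hence $B>0$ if $m\ge2d$, and $B<0$ if $m\le d$, for every $p$.*

For $d=1$, these two cases exhaust all orders. Direct integration gives the first two values.

| Penalty | $\int G^3$ | $\int GG_2^2$ | $b$ |
|---|---|---|---|
| Linear spline | $1/12$ | $17/432$ | $-7/1728$ |
| Cubic spline | $3/40$ | $849/16000$ | $49/64000$ |

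### 3.2 Localization

The height of the boundary layer that remains after trimming is
$$E_n=D\sup_{t\ge n_0/D}\Psi^\circ(t).$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $n_0=o(n)$, and $S_n\ge D^{1/2+\iota}$.*

*(a) Let $B>0$, as is the case for $m\ge2d$. Then $E_n\asymp D^2/(D+n_0)$.*

- *If $\limsup E_n/S_n<1$, then $\widehat\tau/n\to\theta$ in probability.*
- *If $\liminf E_n/S_n>1$, then $\min(\widehat\tau,n-\widehat\tau)=O_P(D+n_0)=o_P(n)$. If also $n_0=0$, then $t_{\widehat\tau}$ approaches in probability the set of maximizers of $\Psi$, a compact subset of $(0,\infty)$.*

*(b) Let $B<0$, as is the case for $m\le d$. There is a constant $T_0=T_0(p,m,d)$ such that $\widehat\tau/n\to\theta$ in probability whenever $n_0\ge T_0D$.*

For the untrimmed estimator in case (a), the critical signal is therefore $D\max\Psi^\circ$. Weaker signals are still detected, and the next result gives the trimming needed to locate them.

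**Corollary 1.** *Under the hypotheses of Theorem 3, the test that rejects when $CPLR$ exceeds its upper $\alpha$-quantile under $q=p$ has power tending to one, for every $\alpha\in(0,1)$. Suppose further that $B>0$ and $S_n=o(D)$. Then, for each $\epsilon\in(0,1)$,*
$$n_0\ge(1+\epsilon)\frac{BD^2}{S_n}\ \Longrightarrow\ \frac{\widehat\tau}n\xrightarrow{P}\theta,
\qquad
n_0\le(1-\epsilon)\frac{BD^2}{S_n}\ \Longrightarrow\ \frac{\min(\widehat\tau,n-\widehat\tau)}n\xrightarrow{P}0 .$$

For example, take the univariate cubic spline with $h\asymp n^{-2/9}$. The squared minimax testing rate for this smoothness is $n^{-8/9}$ [Ingster, 1987]. Throughout the range
$$n^{-8/9+\epsilon}\le\sigma_n^2\ll n^{-7/9},$$
the test rejects with probability tending to one. The untrimmed estimator nevertheless reports a change at distance of order $n^{2/9}$ from an end. At the weak end of this range, the required trimming has order $n^{1/3-\epsilon}$.

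## 4 Discussion

The phantom occurs for smooth positive densities and independent data. It is caused by the nonlinearity of the likelihood, so a quadratic approximation cannot reveal it. Under the hypotheses of Theorem 3, trimming a small fixed proportion of the sample removes it, by (2).

The results are asymptotic. For cubic splines $b$ is small, and we make no claim about the size of the effect in moderate samples. We have not determined the sign of $b$ for $d<m<2d$, whether $T_0$ can be taken to be zero for $m\le d$, or the behavior when $S_n=D^{1/2+o(1)}$.

# Supplementary Material

## S.1 Additional Lemmas

We identify densities with measures, write $sg=\int g\,ds$, and let $\|\cdot\|_r$ be the $L^r(\mathcal X)$ norm. Constants $c,C>0$ may change from line to line, and $n$ is always large. Put $\eta_0=\log p$, $A=(-\Delta)^m$ and $\phi(x)=e^x-1-x$. For a finite signed measure $s$ of total mass zero, define
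$$R(s)=\max_{g\in\mathcal H}\Big\{sg-\int p\,\phi(g)-\frac\lambda2J(g)\Big\}.$$
The maximum exists because the functional is continuous, concave and coercive. Coercivity follows from $\|g-\int g\|_\infty\le CJ(g)^{1/2}$.

Let $V_I=\ell_I(\eta_0)-\min\ell_I\ge0$. Since $\ell_I$ is additive in $I$,
$$PLR^\tau=V_{[1,\tau]}+V_{(\tau,n]}-V_{[1,n]},\qquad V_{I\cup I'}\le V_I+V_{I'}\quad(I\cap I'=\emptyset).\tag{S.1}$$

In the lemmas, $Y_1,Y_2,\dots$ are independent, with densities $p_i$ between $a_0$ and $1/a_0$. Here $a_0>0$ is fixed and small enough for all densities used below. Let $P_k$ be the empirical measure of the first $k$ variables, $\bar p_k$ their average density, and $\xi_k=P_k-\bar p_k$. Let $V_k$ be $V_{[1,k]}$ computed from them. Substituting $\eta=\eta_0+g$ gives
$$V_k=kR(s_k),\qquad s_k=P_k-p-\lambda A\eta_0 .$$

**Lemma S.1.** *For $N\ge1$ and $\varepsilon\in(0,1)$, there is a random finite partition $\mathcal Q$ of $\mathcal X$ into dyadic cubes with the following properties, where $c,C$ do not depend on $\varepsilon$.*

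*(a) $\mathrm P(Q\in\mathcal Q)\le Ce^{-c\varepsilon^2N|Q|}$ for every dyadic cube $Q$.*

*(b) For $N/2\le k\le N$, we have $P_k(Q)\le C|Q|$ for $Q\in\mathcal Q$, and $\xi_k=v_k+\sum_{Q\in\mathcal Q}\zeta_{k,Q}$. Here $\|v_k\|_\infty\le\varepsilon$, and $\zeta_{k,Q}$ is a measure on $Q$ with mass zero and total variation at most $C|Q|$.*

*(c) For every $\mathcal Q'\subset\mathcal Q$ and $g\in\mathcal H$,*
$$\Big|\sum_{Q\in\mathcal Q'}\zeta_{k,Q}\,g\Big|\le CW(\mathcal Q')J(g)^{1/2},\qquad W(\mathcal Q')^2=\sum_{Q\in\mathcal Q'}|Q|^{1+1/\gamma}.$$

Let $Q(x)$ be the cube of $\mathcal Q$ containing $x$. Then $W(\mathcal Q')^2=\int|Q(x)|^{1/\gamma}1\{Q(x)\in\mathcal Q'\}\,dx$. Summing (a) over dyadic scales gives, for $r>0$ and $a\ge0$,
$$\mathbb E\big[|Q(x)|^r1\{|Q(x)|>a\}\big]\le C_{\varepsilon,r}N^{-r}e^{-c\varepsilon^2Na}.\tag{S.2}$$

**Lemma S.2.** *Fix $a\in(0,1)$ and $T>0$, and let $1\le N\le TD$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le C\log^2(2+D/N)$ such that, for all $N/2\le k\le N$ and $g\in\mathcal H$,*
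$$P_kg+c(N/D)^{1/(2\gamma)}\|g\|_1\le Z+a\int e^g+a\lambda J(g).$$
*The constants may depend on $a$ and $T$.*

Take $a$ small and use $|\int gA\eta_0|\le J(\eta_0)+J(g)/4$. This gives $V_k\le k(Z+C)$. Summing over dyadic $N\le2\delta D$ yields
$$\Big(\mathbb E\max_{k\le\delta D}V_k^2\Big)^{1/2}\le CD\,\delta\log(1/\delta),\qquad0<\delta\le1/2 .\tag{S.3}$$

**Lemma S.3.** *The function $\Psi$ is finite and continuous on $[0,\infty)$. If the $Y_i$ have a common density that converges uniformly to $p$ as $n\to\infty$, then for every $T$,*
$$\max_{k\le TD}|V_k/D-\Psi(k/D)|\xrightarrow{P}0 .$$

Let $K(x,y)$ be the reproducing kernel of $\mathcal H$ for the squared norm $\|g\|^2=\int pg^2+\lambda J(g)$. Write $\mathcal Ks=\int K(\cdot,y)\,s(dy)$, so that $\mathcal K=(p+\lambda A)^{-1}$. The squared dual norm is $\|s\|_*^2=s(\mathcal Ks)$. Set
$$h_x=hp(x)^{-1/(2m)},\qquad G_x(y)=Dp(x)^{\gamma-1}\sum_{j\in\mathbb Z^d}G\Big(\frac{x-y+j}{h_x}\Big),\qquad \mu_n=\frac12\int K(x,x)p(x)\,dx .$$
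For a function $F$, let $\operatorname{osc}_\delta F=\int\sup_{|y'-y|_\infty\le\delta h}|F(y')-F(y)|\,dy$.

**Lemma S.4.** *Uniformly in $x$,*
$$\|K(x,\cdot)\|_1+D^{-1}\|K(x,\cdot)\|_\infty\le C,\qquad \|K(x,\cdot)-G_x\|_1+D^{-1}\|K(x,\cdot)-G_x\|_\infty\le Ch .$$
*Moreover, $\operatorname{osc}_\delta K(x,\cdot)\to0$ as $\delta\to0$, uniformly in $x$ and small $h$.*

In particular, $\mu_n\sim D\Psi_\infty$. By symmetry of $K$, the operator $\mathcal K$ is bounded on every $L^r$, uniformly in $h$.

**Lemma S.5.** *There is $\varepsilon_0>0$ such that, if $u=\mathcal Ks$ satisfies $\|u\|_\infty\le\varepsilon_0$, then*
$$R(s)=\tfrac12\|s\|_*^2+\Gamma(u)+O(\|u\|_5^5),$$
*where*
$$\Gamma(u)=-\frac16\int pu^3-\frac1{24}\int pu^4+\frac18\int pu^2\,\mathcal K(pu^2).$$

**Lemma S.6.** *Let $Y_1,\dots,Y_n$ be the sample in its natural or reversed order. Let $l_k$ count the post-change observations among $Y_1,\dots,Y_k$. For every $\epsilon>0$,*
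$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathrm P\Big(\max_{TD\le k\le n}\frac{|V_k-\mu_n-BD^2/k-l_k^2\sigma_n^2/(2k)|}{D^2/k+r_n}>\epsilon\Big)=0 .$$

## S.2 Proof of Theorem 1

First take $\kappa_n=0$, so that $r_n=o(D)$. Given $\epsilon>0$, Lemma S.6 provides $T$ such that, for each fixed $t\ge T$,
$$|V_{\lceil tD\rceil}/D-\Psi_\infty-B/t|\le\epsilon/t+o(1)$$
with probability at least $1/2$. By Lemma S.3, $|\Psi^\circ(t)-B/t|\le\epsilon/t$. This proves (1). With continuity, it also gives $|\Psi^\circ(t)|\le C/(1+t)$ for all $t\ge0$.

Now allow general $\kappa_n$. Since $D=o(n)$, the first $TD$ observations are identically distributed, and so are the last $TD$. For $k\le TD$, apply Lemma S.3, noting that $l_k^2\sigma_n^2/k=o(D)$ and $\mu_n-D\Psi_\infty=o(D)$. For $k\ge TD$, apply Lemma S.6 and (1). Letting $T\to\infty$, we obtain, uniformly in $0\le k\le n$ and in both directions,
$$V_k=\mu_n+D\Psi^\circ(k/D)+\frac{l_k^2\sigma_n^2}{2k}+o_P\Big(\frac D{1+k/D}+r_n\Big),$$
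with $0/0=0$.

Insert this into (S.1). For the whole sample and the longer segment, $D/(1+k/D)=O(D^2/n)=O(\sqrt D)=o(r_n)$. The three terms $l_k^2/k$ combine to
$$\frac{\tau(n-\tau_0)^2}{n(n-\tau)}\quad(\tau\le\tau_0),\qquad\frac{\tau_0^2(n-\tau)}{n\tau}\quad(\tau\ge\tau_0).$$
Both equal $n\theta(1-\theta)\{w(\tau/n)+o(1)\}$ uniformly. This proves (2). □

## S.3 Proof of Theorem 2

On the subspace $\omega_1+\omega_2+\omega_3=0$ of $(\mathbb R^d)^3$, put $y_j=(1+|\omega_j|^{2m})^{-1}$. Fourier inversion gives
$$\int G^3=(2\pi)^{-2d}\iint y_1y_2y_3\,d\omega_1d\omega_2>0,\qquad \int GG_2^2=(2\pi)^{-2d}\iint y_1^2y_2^2y_3\,d\omega_1d\omega_2 .$$
Let $\mathsf E$ denote expectation under the probability density proportional to $y_1y_2y_3$. The $y_j$ are exchangeable under this law, and
$$\frac b{\int G^3}=\frac14\mathsf E(y_1y_2)-\frac16 .$$

By rescaling, $\iint\prod_j(1+a|\omega_j|^{2m})^{-1}d\omega_1d\omega_2$ is proportional to $a^{-2\gamma}$. Its logarithmic derivative at $a=1$ gives $\sum_j\mathsf E(1-y_j)=2\gamma$. Hence $\mathsf Ey_1=1-2\gamma/3$. Almost everywhere, $y_1+y_2-1<y_1y_2<y_1$. Therefore
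$$1-4\gamma/3<\mathsf E(y_1y_2)<1-2\gamma/3,$$
which is the assertion. □

## S.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Suppose $B>0$. We have $\Psi^\circ(t)\le C/(1+t)$ for all $t$, and $\Psi^\circ(t)\ge B/(2t)$ for large $t$. Thus $E_n\asymp D/(1+n_0/D)$. On the scanned range, the remainder in (2) is therefore $o_P(E_n+S_n)$.

Assume $\limsup E_n/S_n<1$, and fix a small $\delta>0$. For $\tau/n\in[\delta,1-\delta]$, (2) gives
$$(PLR^\tau-\mu_n)/S_n=w(\tau/n)+o_P(1).$$
At the other scanned points, this ratio is at most $E_n/S_n+C\delta+o_P(1)$. For small $\delta$, that bound stays below a constant less than one with probability tending to one. Consistency follows because $w$ has its unique maximum at $\theta$.

Assume instead $\liminf E_n/S_n>1$. The supremum defining $E_n$ is attained at some $t\le C(1+n_0/D)$. The function $(1+t)\Psi^\circ(t)$ is uniformly continuous, by (1). Evaluating (2) at $\tau=\lceil tD\rceil$ therefore gives
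$$PLR^{\widehat\tau}-\mu_n\ge E_n\{1-o_P(1)\}.$$
If $t_\tau>L(1+n_0/D)$, then $PLR^\tau-\mu_n\le CE_n/L+S_n+o_P(E_n)$. For a large fixed $L$, this is smaller than the preceding bound. Hence $\min(\widehat\tau,n-\widehat\tau)=O_P(D+n_0)$.

It follows that $w(\widehat\tau/n)\to0$, and so $D\Psi^\circ(t_{\widehat\tau})/E_n\to1$, in probability. The function $\Psi^\circ$ is continuous, negative at zero, tends to zero at infinity, and has a positive maximum. This gives the claim for $n_0=0$.

If $B<0$, choose $T_0$ so that $\Psi^\circ(t)\le-c/(1+t)$ for $t\ge T_0$. This term absorbs the first part of the remainder in (2). Thus $PLR^\tau-\mu_n\le S_n\{w(\tau/n)+o_P(1)\}$ on the scanned range, while $PLR^{\tau_0}-\mu_n=S_n\{1+o_P(1)\}$. Consistency follows. □

*Proof of Corollary 1.* Assumption 2 implies $\log n=O(\log D)$. Hence $\sum_\tau D/(1+t_\tau)\le CD^2\log n=o(nD^{1/2+\iota})$. Summing (2) gives
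$$CPLR=(n-2n_0+1)\mu_n+nS_n\int_0^1w+o_P(nr_n).$$
With $\kappa_n=0$, this shows that the null quantile is $(n-2n_0+1)\mu_n+o(nD^{1/2+\iota})$. The power statement follows.

By (1), $E_n\sim BD^2/n_0$ when $n_0/D\to\infty$. Also, $E_n$ is nonincreasing in $n_0$. Since $D^2/S_n\gg D$, Theorem 3(a) gives both implications. □

## S.5 Proofs of the Lemmas

### S.5.1 Proof of Lemma S.1

For a dyadic cube $Q\ne\mathcal X$, let $\Pi_Q\xi_k$ be the polynomial of degree less than $m$ whose moments on $Q$ agree with those of $\xi_k$ through order $m-1$. Call $Q$ *good* if $\sup_Q|\Pi_Q\xi_k|\le\varepsilon$ for all $N/2\le k\le N$.

Choose a polynomial basis $(e_j)$ orthonormal for the uniform distribution on $Q$. Its elements are bounded by $C$ on $Q$. The coefficients of $\Pi_Q\xi_k$ are
$$\frac1{k|Q|}\sum_{i\le k}\{(e_j1_Q)(Y_i)-\mathbb E(e_j1_Q)(Y_i)\}.$$
The summands are bounded and have total variance at most $CN|Q|$. By the maximal form of Bernstein's inequality, $Q$ fails to be good with probability at most $Ce^{-c\varepsilon^2N|Q|}$.

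Starting from $\mathcal X$, subdivide a cube whenever $N|Q|>1$ and all its children are good. Let $\mathcal Q$ be the terminal cubes. This gives (a).

If $\mathcal Q=\{\mathcal X\}$, take $v_k=0$ and $\zeta_{k,\mathcal X}=\xi_k$. Then (b) is immediate, and (c) follows from $\|g-\int g\|_\infty\le CJ(g)^{1/2}$.

Otherwise every terminal cube is good. On $Q$, put $v_k=\Pi_Q\xi_k$ and $\zeta_{k,Q}=\xi_k-v_k$. Since $P_k(Q)=\int_Q(\bar p_k+v_k)$, (b) holds. Write $J_Q(g)=\int_Q|\nabla^mg|^2$. The Sobolev–Poincaré inequality gives a polynomial $\pi$ of degree less than $m$ with
$$\sup_Q|g-\pi|\le C|Q|^{1/(2\gamma)-1/2}J_Q(g)^{1/2}.$$
As $\zeta_{k,Q}\pi=0$, (c) follows from (b) and the Cauchy–Schwarz inequality. □

### S.5.2 Proof of Lemma S.2

Apply Lemma S.1 with $\varepsilon=a_0/2$, and write $W=W(\mathcal Q)$. The function $\bar p_k+v_k$ is bounded above and away from zero, and $g_+\le e^g$. Hence
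$$P_kg\le-c\|g\|_1+C\int e^g+CWJ(g)^{1/2}.\tag{S.4}$$

For a second bound, divide each $Q\in\mathcal Q$ into $L^d$ equal cubes. Spread the mass of $P_k$ uniformly within each of them. This gives a probability density $\rho\le CL^d$. Since $m-d/2\ge1/2$, the space $H^m$ embeds in $C^{0,1/2}$. The oscillation of $g$ on each subcube of $Q$ is therefore at most
$$CL^{-1/2}\Big\{|Q|^{-1}\int_Q|g|+|Q|^{1/(2\gamma)-1/2}J_Q(g)^{1/2}\Big\}.$$
Also $\rho g\le\rho\log(2\rho/a)+(a/2)e^g$. Using $P_k(Q)\le C|Q|$, we get
$$P_kg\le C\log(2L)+\frac a2\int e^g+CL^{-1/2}\{\|g\|_1+WJ(g)^{1/2}\}.\tag{S.5}$$

Average (S.4) and (S.5) with weights $C_1L^{-1/2}$ and $1-C_1L^{-1/2}$. For a large constant $C_1$ and all $L$ above a constant $L_0$, the result is
$$P_kg+L^{-1/2}\|g\|_1\le C\log(2L)+a\int e^g+CL^{-1/2}WJ(g)^{1/2}.$$
The last term is at most $a\lambda J(g)+CW^2/(L\lambda)$. Take $L=L_0+\lceil(D/N)^{1/\gamma}\rceil$ and $Z=C\log(2L)+CW^2/(L\lambda)$. Jensen's inequality and (S.2) give $\mathbb EW^4\le CN^{-2/\gamma}$. Since $\lambda=D^{-1/\gamma}$, the lemma follows. □

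### S.5.3 Proof of Lemma S.3

Fix $t>0$. Put $N=tD$ and $M(g)=\|g\|_1+\int e^g+\lambda J(g)$.

*Step 1: piecewise constant intensity.* Let $\rho>0$ take a constant value $\rho_j$ on each cube $U_j$ of a fixed grid. Let $\mathcal Y$ be a Poisson process of intensity $N\rho$, and set
$$F_\rho(g)=\frac1N\sum_{y\in\mathcal Y}g(y)-\int\rho(e^g-1)-\frac\lambda2J(g).$$
Condition on $|\mathcal Y|$, which is $N\int\rho\,\{1+o_P(1)\}$. Lemma S.2 with small $a$ gives $F_\rho(g)\le O_P(1)-cM(g)$ simultaneously for all $g$. As $F_\rho(0)=0$, the maximizer $\widehat g$ satisfies
$$F_\rho(\widehat g)=O_P(1),\qquad M(\widehat g)=O_P(1).\tag{S.6}$$
These bounds are locally uniform in $t$ and uniform over $\rho$ between fixed positive bounds.

Let $\mathcal H_0=\bigoplus_jH_0^m(U_j)$. On $U_j$, substitute $x=h\rho_j^{-1/(2m)}z$. This shows that $N\sup_{\mathcal H_0}F_\rho$ is distributed as a sum of independent variables $Z_{t\rho_j^{1-\gamma}}(U_j')$, where $U_j'$ is a cube of volume $D\rho_j^\gamma|U_j|$.

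Write $z_L=L^{-d}Z_t((0,L)^d)$. The variable $Z_t(U)$ is nonnegative and increasing in $U$, and it is superadditive over disjoint cubes. It is integrable, because $e^g-1\ge g$ gives $Z_t(U)\le C_{U,t}(1+|\mathcal N_t\cap U|)^2$. Pack $(0,L)^d$ with cubes of a fixed size and apply the law of large numbers. This gives $\mathrm P(z_L>a)\to1$ for every $a<\psi(t)$.

By (S.6) with $\rho=1$, $z_L$ is bounded in probability as $L\to\infty$. Thus $\psi(t)<\infty$. Since $\mathbb Ez_L\le\psi(t)$, the lower bound implies $z_L\to\psi(t)$ in $L^1$. Consequently,
$$t\sup_{\mathcal H_0}F_\rho\xrightarrow{P}\int\rho^\gamma\psi(t\rho^{1-\gamma}).\tag{S.7}$$

*Step 2: removing the boundary conditions.* Let $\Lambda$ be a thin closed neighborhood of the faces of the grid. Choose a smooth $\chi:\mathcal X\to[0,1]$ that vanishes near the faces and equals one outside $\Lambda$. Then $\chi\widehat g\in\mathcal H_0$.

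For every $\epsilon>0$, interpolation gives $\|g\|_{H^{m-1}}\le\epsilon J(g)^{1/2}+C_\epsilon\|g\|_1$. With (S.6), this yields $\lambda\|\widehat g\|_{H^{m-1}}^2=o_P(1)$. By Leibniz's rule, both $\lambda J(\chi\widehat g)$ and $\lambda J((1-\chi)\widehat g)$ are at most $\lambda J(\widehat g)+o_P(1)$. By convexity, $\int\rho(e^{\chi\widehat g}-e^{\widehat g})\le C|\Lambda|$.

For the linear term, apply Lemma S.1 conditionally on $|\mathcal Y|$. Let $\mathcal Q_\Lambda$ be the cubes meeting $\Lambda$. With probability tending to one,
$$\frac1N\sum_{y\in\mathcal Y}\{(1-\chi)\widehat g\}(y)\le C\int_\Lambda\widehat g_++C\varepsilon\|\widehat g\|_1+CW(\mathcal Q_\Lambda)J((1-\chi)\widehat g)^{1/2}.$$
Here $\int_\Lambda\widehat g_+\le(2|\Lambda|\int e^{\widehat g})^{1/2}$. By (S.2), the conditional mean of $W(\mathcal Q_\Lambda)^2$ is at most $C_\varepsilon\{|\Lambda|+o(1)\}\lambda$. Altogether,
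$$F_\rho(\widehat g)-F_\rho(\chi\widehat g)\le(\varepsilon+C_\varepsilon|\Lambda|^{1/2})O_P(1)+o_P(1).$$
Choose $\varepsilon$ small and then $\Lambda$ thin. It follows that (S.7) holds with $\mathcal H$ in place of $\mathcal H_0$.

*Step 3: general density.* Let $\nu$ be an independent Poisson variable with mean $N\{1+o(1)\}$. For small $\delta>0$, choose a piecewise constant $\rho$ with $2\delta\le p-\rho\le3\delta$. The process $\{Y_1,\dots,Y_\nu\}$ can be realized as the union of $\mathcal Y$ and an independent Poisson process $\mathcal Y'$ whose intensity lies between $\delta N$ and $4\delta N$. Then $V_\nu/N=\max F$, where uniformly in $g$,
$$F(g)=F_\rho(g)+\frac1N\sum_{y\in\mathcal Y'}g(y)+\{O(\delta)+o_P(1)\}\{1+M(g)\}.$$

As in (S.6), $M=O_P(1)$ at the maximizer of $F$. At that maximizer, Lemma S.2 applied to $\mathcal Y'$ bounds the middle term above by $O_P(\delta\log(1/\delta))$. At the maximizer of $F_\rho$, which is independent of $\mathcal Y'$, Markov's inequality bounds its absolute value by $O_P(\delta)$. Hence
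$$V_\nu/D=\int\rho^\gamma\psi(t\rho^{1-\gamma})+O_P(\delta\log(1/\delta))+o_P(1),\tag{S.8}$$
with $O_P$ constants independent of $\delta$ and locally uniform in $t$.

The same comparison between the constant intensities $1$ and $1-2\delta$ gives
$$|\psi(t)-(1-2\delta)^\gamma\psi(t(1-2\delta)^{1-\gamma})|\le C\delta\log(1/\delta),$$
locally uniformly in $t$. Since $\gamma<1$, both $\psi$ and $\Psi$ are continuous on $(0,\infty)$. Letting $\delta\to0$ in (S.8) gives $V_\nu/D\to\Psi(t)$ in probability.

*Step 4: fixed sample sizes and uniformity.* Take Poisson variables $\nu_\pm$ with means $N\pm N^{2/3}$. They bracket $\lfloor N\rfloor$ with probability tending to one. Subadditivity and (S.3) give
$$V_{\nu_+}-o_P(D)\le V_{\lfloor N\rfloor}\le V_{\nu_-}+o_P(D).$$
Thus $V_{\lfloor tD\rfloor}/D\to\Psi(t)$. By (S.3), $\Psi(t)\le Ct\log(1/t)$ for small $t$, so $\Psi$ is continuous at zero.

Finally, put $k_j=\lfloor j\delta D\rfloor$. For $k_j\le k\le k_{j+1}$,
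$$V_{k_{j+1}}-V_{(k,k_{j+1}]}\le V_k\le V_{k_j}+V_{(k_j,k]}.$$
Apply (S.3) forwards and backwards in each of the $O(T/\delta)$ blocks. The probability that any of the correction terms exceeds $\epsilon D$ is at most $CT\epsilon^{-2}\delta\log^2(1/\delta)$. This tends to zero with $\delta$. Convergence at the grid points and continuity of $\Psi$ finish the proof. □

### S.5.4 Proof of Lemma S.4

The function $(1+|\omega|^{2m})^{-1}$ and all its derivatives are integrable. Hence $G$ is continuous and decays faster than every power, and $\int G=1$. Comparing Fourier coefficients shows that $G_x$ is the Green function at $x$ of the constant-coefficient operator $p(x)+\lambda A$. Therefore
$$K(x,y)=G_x(y)+\int G_x(z)\{p(x)-p(z)\}K(z,y)\,dz .$$
Since $p$ is Lipschitz, $\int|G_x(z)||p(x)-p(z)|\,dz\le Ch$.

Let $\mathfrak n$ be any of the seminorms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\operatorname{osc}_\delta$. The identity gives
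$$\sup_x\mathfrak n(K(x,\cdot)-G_x)\le Ch\sup_x\mathfrak n(K(x,\cdot)).$$
The right side is finite because $K$ is continuous. For small $h$, it follows that $\sup_x\mathfrak n(K(x,\cdot))\le2\sup_x\mathfrak n(G_x)$.

By scaling, $\|G_x\|_1\le C$ and $\|G_x\|_\infty\le CD$. Scaling and dominated convergence also give $\operatorname{osc}_\delta G_x\to0$ uniformly. All the assertions follow. □

### S.5.5 Proof of Lemma S.5

For small $\varepsilon_0$, the map $g\mapsto u-\mathcal K(p\phi(g))$ is a contraction of $\{\|g\|_\infty\le2\varepsilon_0\}$ into itself. Its fixed point $g$ lies in $\mathcal H$ and solves the score equation. By concavity, it is the maximizer. Put $v=g-u=-\mathcal K(p\phi(g))$. Completing the square gives
$$R(s)=\tfrac12\|s\|_*^2-\tfrac12\int p\phi(g)\,\mathcal K(p\phi(g))-\int p\{\phi(g)-g^2/2\}.$$
Boundedness of $\mathcal K$ on $L^r$ gives, in turn,
$$\|g\|_5\le2\|u\|_5,\qquad\|v\|_{5/2}\le C\|u\|_5^2,\qquad\|\phi(g)-u^2/2\|_{5/3}\le C\|u\|_5^3 .$$

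Write $I=\int pu^2\mathcal K(pu^2)$. By Hölder's inequality, up to errors $O(\|u\|_5^5)$, the first integral in $R(s)$ equals $I$, and the second equals
$$\int p\Big(\frac{u^3}6+\frac{u^2v}2+\frac{u^4}{24}\Big).$$
To the same accuracy, $\int pu^2v=-I/2$. The total coefficient of $I$ in $R(s)$ is therefore determined as follows. Since $\phi(g)$ is replaced by $u^2/2$ in both factors, the first integral carries the factor $1/4$ and contributes $-I/8$. The term $u^2v/2$ contributes $+I/4$. Explicitly,
$$\int p\phi(g)\,\mathcal K(p\phi(g))=\frac I4+O(\|u\|_5^5),\qquad \int p\Big\{\phi(g)-\frac{g^2}2\Big\}=\int p\Big(\frac{u^3}6+\frac{u^4}{24}\Big)-\frac I4+O(\|u\|_5^5).$$
Substitution gives the lemma. □

### S.5.6 Proof of Lemma S.6

Let $t=k/D\ge1$ and $\beta=\kappa_n+\lambda$. Write
$$s_k=\xi_k+e_k,\qquad e_k=\frac{l_k}k\kappa_nf-\lambda A\eta_0,\qquad z=\mathcal K\xi_k,\qquad u=\mathcal Ks_k .$$
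Then $\|e_k\|_\infty+\|u-z\|_\infty\le C\beta$. We have $n\kappa_n^2\asymp S_n$, $\kappa_nD\le C(S_n\sqrt D)^{1/2}$, $\lambda D\le1$ and $n\lambda^2\to0$. Therefore
$$\beta D+n\beta^3+\beta\sqrt{n\log n}+n\beta\lambda=o(r_n).\tag{S.9}$$

*Step 1: concentration.* Write $z=\sum_{i\le k}z_i$, where $z_i=k^{-1}\mathcal K(\delta_{Y_i}-p_i)$. By Lemma S.4, $\|z_i\|_1\le C/k$ and $\|z_i\|_\infty\le C/t$. Also $\mathbb E|z_i(x)|^r\le C_rD^{r-1}/k^r$. Rosenthal's inequality gives
$$\{\mathbb E|z(x)|^r\}^{1/r}\le C_rt^{-1/2},\qquad r\ge2,\tag{S.10}$$
and the same bound holds for $z-z_i$.

Let $\Theta$ be any of $k\|\xi_k\|_*^2$, $k\Gamma(z)$ and $k\|z\|_j^j$ with $2\le j\le6$. We claim that deleting the $i$th summand changes $\Theta$ by at most $C_rt^{-1/2}$ in $L^r(\mathrm P)$.

For the first statistic, the change is $2(\delta_{Y_i}-p_i)(z-z_i)+O(1/t)$. Condition on $Y_i$ and use (S.10). For the others, the change is $k$ times the integral of $z_i$ against the gradient of $\Gamma$ or $\|\cdot\|_j^j$, averaged along the segment from $z-z_i$ to $z$. Given $Y_i$, this gradient has $L^r(\mathrm P)$ norm at most $C_rt^{-1/2}$ at every point, by (S.10) and Lemma S.4. Minkowski's inequality and $k\|z_i\|_1\le C$ prove the claim.

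The Doob martingale differences of $\Theta$ thus have $L^r(\mathrm P)$ norms at most $C_rt^{-1/2}$. Burkholder's inequality gives
$$\{\mathbb E|\Theta-\mathbb E\Theta|^r\}^{1/r}\le C_r\sqrt{k/t}=C_r\sqrt D .$$
Since $n\le D^{2/\gamma}$, we may take $r$ large and use a union bound. With probability tending to one, all these statistics satisfy
$$\max_{D\le k\le n}|\Theta-\mathbb E\Theta|\le D^{(1+\iota)/2}=o(r_n).\tag{S.11}$$
We work on this event. On it, $k\|z\|_j^j\le CD$ for $2\le j\le6$, and $\|s_k\|_*+\|u\|_6\le C$.

*Step 2: truncation.* Cover $[TD,n]$ by ranges $N/2\le k\le N$, with $N=\min(2^j,n)\ge TD$, and apply Lemma S.1 on each. Call a cube *large* if its side exceeds $\delta h$. Let $\zeta$ be the sum of $\zeta_{k,Q}$ over the large cubes. Put $\tilde s=s_k-\zeta$ and $\tilde u=\mathcal K\tilde s$. By Lemma S.1(b),
$$\|\tilde u\|_\infty\le C\{\varepsilon+\beta+\sup_x\operatorname{osc}_\delta K(x,\cdot)\}.$$
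Fix $\varepsilon$ and $\delta$ so that this is at most $\varepsilon_0$. Then Lemma S.5 applies to $\tilde s$.

By Lemma S.1(c) and (S.2), $|\zeta g|\le\omega_N\{\lambda J(g)\}^{1/2}$, where $\mathbb E\omega_N^2\le Ce^{-4c_1N/D}$ for some $c_1>0$. By Markov's inequality, $\omega_N\le e^{-c_1N/D}$ for all these $N$, outside an event whose probability tends to zero as $T\to\infty$, uniformly in $n$.

Strong concavity shows that the maximizer $g$ in $R(s)$ satisfies $\lambda J(g)\le2R(s)$. Hence $R(s_k)\le R(\tilde s)+\omega_N\sqrt{2R(s_k)}$, and the same holds with $s_k$ and $\tilde s$ exchanged. Also $\|\zeta\|_*\le\omega_N$, so Lemma S.5 gives $R(\tilde s)\le C$. It follows that $|R(s_k)-R(\tilde s)|\le C\omega_N$.

Moreover, $\|u-\tilde u\|_2\le C\omega_N$. Hölder's inequality and $\|u\|_6\le C$ give $|\Gamma(u)-\Gamma(\tilde u)|\le C\omega_N$. Since $\tilde u$ is bounded, $|\tilde u|^5\le C|u|^5+C|u-\tilde u|^2$ pointwise. Consequently,
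$$V_k=\frac k2\|s_k\|_*^2+k\Gamma(u)+O(k\|u\|_5^5+ke^{-c_1t}).$$

By Hölder's inequality, $|\Gamma(u)-\Gamma(z)|\le C(\beta\|z\|_2^2+\beta\|z\|_3^3+\beta^3)$. Also $\|u\|_5^5\le C(\|z\|_5^5+\beta^5)$. Using (S.9)–(S.11), we obtain
$$V_k=\frac k2\|s_k\|_*^2+k\,\mathbb E\Gamma(z)+O(Dt^{-3/2})+o(r_n).\tag{S.12}$$

*Step 3: the quadratic term.* Direct calculation gives $\mathbb E\,k\|\xi_k\|_*^2=2\mu_n+O(\kappa_nD+1)$. The cross term $k\,\xi_k(\mathcal Ke_k)$ is a sum of independent centered variables bounded by $C\beta$. By Hoeffding's inequality, it is $O_P(\beta\sqrt{n\log n})$ uniformly in $k$. Finally,
$$k\|e_k\|_*^2=\frac{l_k^2}k\kappa_n^2\|f\|_*^2+O(n\beta\lambda).$$
Since $\mathcal H$ is dense in $L^2$, we have $\|f\|_*^2=\sup_g\{2\int fg-\int pg^2-\lambda J(g)\}\to\int f^2/p$. Thus, uniformly in $k$,
$$\frac k2\|s_k\|_*^2=\mu_n+\frac{l_k^2\sigma_n^2}{2k}+o_P(r_n).\tag{S.13}$$

*Step 4: the Bartlett term.* For $j=2,3,4$, Lemma S.4 shows that the joint cumulant of $z(x_1),\dots,z(x_j)$ is
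$$k^{1-j}\Big\{\int\prod_{a\le j}K(x_a,y)\,\bar p_k(y)\,dy+O(D^{j-2})\Big\}.$$
In particular, fourth cumulants are $O(t^{-3})$. Replace $K(x,\cdot)$ by $G_x$, use $\bar p_k\to p$, and rescale by $h_x$. Uniformly in $k$, in $x$, and in $y$ within a fixed multiple of $h$ from $x$,
$$\mathbb Ez(x)z(y)=t^{-1}\Big\{p(x)^{\gamma-1}G_2\Big(\frac{x-y}{h_x}\Big)+o(1)\Big\},\qquad \mathbb Ez(x)^3=t^{-2}\Big\{p(x)^{2\gamma-2}\int G^3+o(1)\Big\}.$$
Outside a large multiple of $h$, the kernel $K(x,\cdot)$ has arbitrarily small $L^1$ mass. By (S.10), that region contributes negligibly to the last term of $\Gamma$.

Write $I_p=\int p^{2\gamma-1}$, and expand fourth moments into pairings and cumulants. Up to errors $o(t^{-2})+O(t^{-3})$, where $o(\cdot)$ refers to $n\to\infty$,
$$\mathbb E\int pz^3=\frac{I_p}{t^2}\int G^3,\qquad \mathbb E\int pz^4=\frac{3I_p}{t^2}G_2(0)^2,$$
$$\mathbb E\int pz^2\mathcal K(pz^2)=\frac{I_p}{t^2}\Big\{G_2(0)^2+2\int GG_2^2\Big\}.$$
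The terms in $G_2(0)^2$ cancel in $\Gamma$, leaving
$$k\,\mathbb E\Gamma(z)=\frac Dt\{B+o(1)+O(1/t)\}.$$
Substitute this and (S.13) into (S.12). Letting $n\to\infty$ and then $T\to\infty$ proves the lemma. □

## References

I. Barnett and J.-P. Onnela. Change point detection in correlation networks. *Scientific Reports*, 6:18893, 2016.

G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. *Journal für die reine und angewandte Mathematik*, 368:28–42, 1986.

H. Gurdogan and G. Menz. A sharp signal-to-noise threshold for quasi-maximum likelihood breakpoint estimation. arXiv:2609.12271, 2026.

Y. He, B. Meng, Z. Zeng, and G. Xu. On the phase transition of Wilks' phenomenon. *Biometrika*, 108:741–748, 2021.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31:333–337, 1987.

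K. J. Koehler and K. Larntz. An empirical investigation of goodness-of-fit statistics for sparse multinomials. *Journal of the American Statistical Association*, 75:336–344, 1980.

D. N. Lawley. A general method for approximating to the distribution of likelihood ratio criteria. *Biometrika*, 43:295–303, 1956.

C. M. Madrid Padilla, H. Xu, D. Wang, O. H. Madrid Padilla, and Y. Yu. Change point detection and inference in multivariate non-parametric models under mixing conditions. *Advances in Neural Information Processing Systems*, 36, 2023.

Z. Shang and G. Cheng. Local and global asymptotic inference in smoothing spline models. *The Annals of Statistics*, 41:2608–2638, 2013.

B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *The Annals of Statistics*, 10:795–810, 1982.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *The Annals of Statistics*, 12:898–916, 1984.

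L. Torgovitski. Panel data segmentation under finite time horizon. arXiv:1501.00177, 2015.

X. Xing, Z. Shang, P. Du, P. Ma, W. Zhong, and J. S. Liu. Minimax nonparametric two-sample test under smoothing. arXiv:1911.02171, 2019.

X. Xing, Z. Shang, H. Miao, and P. Du. Model-free multivariate change point detection and localization with statistical guarantee, with supplement. *Statistica Sinica*, to appear. doi:10.5705/ss.202024.0320.

C. Zou, G. Yin, L. Feng, and Z. Wang. Nonparametric maximum likelihood approach to multiple change-point problems. *The Annals of Statistics*, 42:970–1002, 2014.
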